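# Periodic Orbits Attaining the Iteration Bound of a Wide Neighborhood Predictor-corrector Algorithm for Linear Optimization

Claude

*Autonomous unpublished manuscript*

*Abedi and Kheirfam gave an $O(\sqrt n\log\frac{(x^0)^Ts^0}{\epsilon})$ iteration bound for a predictor-corrector algorithm in the Darvay–Takács wide neighborhood. The algorithm takes a fixed predictor step and the largest admissible corrector step. For each fixed choice of its parameters and every large $n$, we prove that one linear optimization problem with real data, and one starting point, attain this bound up to a constant factor for all sufficiently small $\epsilon$ simultaneously. The central path of the problem is a straight ray. Up to scaling, the iterates enter a cycle of $\Theta(\sqrt n)$ iterations in which the duality gap falls only by a constant factor. The step rule causes this loss: on every problem with zero right-hand side, including ours, capping the corrector step at a small constant gives the bound $O(\sqrt n+\log\frac{(x^0)^Ts^0}{\epsilon})$.*

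**Keywords:** Linear optimization, Interior-point methods, Wide neighborhood, Iteration lower bound, Periodic orbit.

## 1. Introduction

The predictor-corrector method of Mizuno et al. [10] solves linear optimization (LO) problems in $O(\sqrt n\log(1/\epsilon))$ iterations within a small neighborhood of the central path. Ai and Zhang [2] obtained the same order in a wide neighborhood by splitting the Newton direction into two parts. Darvay and Takács [7] combined this splitting with the square-root direction of Darvay [6] and enlarged the neighborhood. Abedi and Kheirfam [1] built a predictor-corrector algorithm on these directions, again with the same bound.

Several lower bounds are known for methods with adaptive steps. Todd and Ye [12] showed that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee–Minty cubes give bounds close to $\sqrt n$; see Deza et al. [8]. With such cubes, Mut and Terlaky [11] obtained every exponent below $1/2$ for a variant of the method of [10]. Allamigeon et al. [3] proved an exponential bound over a very large range of the gap.

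Each of these results concerns a bounded part of a winding central path. Afterwards a method may become fast. For instance, the method of [10] converges quadratically on each fixed problem, as Ye et al. [13] proved. It is therefore natural to ask whether the bound of [1] improves once the problem is fixed and $\epsilon\to0$.

We show that it does not. For every large $n$, Theorem 1 gives a single problem and starting point that require $\Theta(\sqrt n\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations for all sufficiently small $\epsilon$, although the central path is straight. We know of no earlier lower bound for an adaptive primal-dual method that retains the factor $\sqrt n$ as $\epsilon\to0$ on a fixed LO problem. Theorem 2 shows that shorter corrector steps remove this factor on all problems with zero right-hand side.

The reason is that the largest square-root step overshoots the central path. In our problem, one such step undoes the centering achieved by the preceding $\Theta(\sqrt n)$ steps. Oscillation caused by long steps is known for affine-scaling methods from Hall and Vanderbei [9], Castillo and Barnes [5] and Bruin et al. [4]. The use of repeated constraints comes from the redundant Klee–Minty constructions [8, 11]. What is new here is an oscillation that forces short steps again in every cycle.

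Theorem 1 has two restrictions. It concerns the algorithm stated and analyzed in [1], not the variant with a predictor line search used in the experiments there. Also, the starting point and two real parameters of the problem come from Brouwer's theorem. We do not claim that they are rational or that the cycle is stable.

Sect. 2 recalls the algorithm, and Sect. 3 defines the problems. Sect. 4 proves the lower bound, Sect. 5 treats capped steps, and Sect. 6 concludes. No lemma of [1] is used.

Products, quotients, roots and maxima of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. We put $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$. The constants in $O(\cdot)$, $\Theta(\cdot)$, $\lesssim$ and $\asymp$ depend only on the neighborhood parameters $\tau,\beta$, unless a subscript shows a further dependence.

## 2. Preliminaries

Consider

$$(P)\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

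where $A$ has $n$ columns and full row rank. Since $s$ determines $y$, we write points as $(x,s)$. For a strictly feasible point put $\mu=x^Ts/n$, $w=xs/\mu$ and $v=\sqrt w$. We call the entries of $w$ the *weights*. The neighborhoods of [2] and [7] are

$$\mathcal N(\tau,\beta)=\{\|(\tau e-w)^+\|\le\beta\tau\},\qquad \mathcal W(\tau,\beta)=\{\|(\sqrt\tau e-v)^+\|\le\sqrt{\beta\tau}\}.$$

As in [1], fix $0<\tau\le\frac1{16}$ and $0<\beta\le\frac1{18}$. Set

$$t=\sqrt\tau\le\tfrac14,\qquad \kappa=\sqrt{\beta/2}\le\tfrac16,\qquad \underline\alpha=\kappa t/\sqrt n,\qquad \mathcal W=\mathcal W(\tau,\tfrac\beta2).$$

Points of $\mathcal W$ satisfy $\|(te-v)^+\|\le\kappa t$, and hence $v\ge\frac56te$.

The Newton direction for a right-hand side $r$ solves $A\Delta x=0$, $A^T\Delta y+\Delta s=0$, $s\Delta x+x\Delta s=r$. The algorithm of [1] starts in $\mathcal N(\tau,\frac\beta2)\subseteq\mathcal W$ and repeats the following steps until $x^Ts\le\epsilon$.

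> **Predictor step.** Compute the direction $(\Delta x^a,\Delta s^a)$ for $r=-2xs$ and take the step $\alpha_a=\underline\alpha/4$.
>
> **Corrector step.** At the new point compute the directions for
> $$r=2(\sqrt{\tau\mu xs}-xs)^--\alpha_a\Delta x^a\Delta s^a\quad\text{and}\quad r=2(\sqrt{\tau\mu xs}-xs)^+.$$
> Add $\alpha$ times the first direction and all of the second, obtaining $(x(\alpha),s(\alpha))$. Call $\alpha\in[\underline\alpha,1]$ *admissible* if this point lies in $\mathcal W$. Take the largest admissible $\alpha$.

From now on $b=0$. Then $\Delta x^a=-2x$ and $\Delta s^a=0$. Thus the predictor multiplies $x$ by $1-\underline\alpha/2$, and $\Delta x^a\Delta s^a=0$. The corrector commutes with scaling $x$, so it suffices to study corrector steps.

We use the decomposition of Darvay [6]. Let $(x,s)\in\mathcal W$, $\alpha\in[\underline\alpha,1]$ and $P=\alpha(te-v)^-+(te-v)^+$. The scaled displacements $v\Delta x/x$ and $v\Delta s/s$ are orthogonal and have sum $2P$. Let $2Q$ be their difference, and put $\rho=\mu(\alpha)/\mu=1+2v^TP/n$. Then

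$$x(\alpha)=x\,\frac{v+P+Q}{v},\qquad s(\alpha)=s\,\frac{v+P-Q}{v},\qquad \rho\,w(\alpha)=(v+P)^2-Q^2. \tag{1}$$

Here $Q=\alpha Q_-+Q_+$, with $\|Q_-\|\le\sqrt n$ and $\|Q_+\|\le\kappa t$. With $\hat v=\max\{v,te\}$,

$$v+P=(1-\alpha)\hat v+\alpha te\ge te,\qquad \|Q\|^2=\|P\|^2\le2n\alpha^2. \tag{2}$$

The function $\rho$ is affine in $\alpha$, with slope $\dot\rho\in[-2,-2(1-t)]$. Also $1\le\rho(0)\le1+2t\underline\alpha$ and $\rho(\frac12)\ge te^Tv/n$. Therefore

$$1-2\alpha\le\rho\le1-\alpha,\qquad\text{and}\qquad \rho\ge\tfrac56\tau\ \text{ if }\alpha\le\tfrac12. \tag{3}$$

From (1) and (2),

$$\frac{x(\alpha)}x+\frac{s(\alpha)}s=\frac{2(v+P)}v\le3e. \tag{4}$$

Finally, put $f(\alpha)=(te-v(\alpha))^+$. By (1)–(3),

$$|Q_i|<t\quad\Longrightarrow\quad x_i(\alpha),s_i(\alpha)>0\ \text{ and }\ f_i(\alpha)\le Q_i^2/t. \tag{5}$$

**Lemma 1.** The step $\underline\alpha$ is admissible. If $\tilde\alpha$ is admissible, then every $\alpha\in[\underline\alpha,\frac12]$ with $\alpha<\tilde\alpha$ is admissible and satisfies $\|f(\alpha)\|<\kappa t$. The largest admissible step in $[\underline\alpha,\frac12]$ exists and depends continuously on the point and the data.

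**Proof.** By (2) and (5), $\|f(\underline\alpha)\|\le2\kappa^2t<\kappa t$. On $[\underline\alpha,\tilde\alpha]$ the vectors $x(\alpha),s(\alpha)$ are positive, and we use $r=1/\rho$ as the variable. Fix $i$ and write

$$X=v_i+P_i+Q_i=X_0+X_1\rho,\qquad S=v_i+P_i-Q_i=S_0+S_1\rho .$$

Then $0\le X_1+S_1\le\frac43(v_i-t)^+$. With $k_1=\rho X_1/X$ and $k_2=\rho S_1/S$, the new weight $g=rXS$ satisfies

$$dg/dr=XS(1-k_1-k_2),\qquad 2g\,d^2g/dr^2=4(XS)^2k_1k_2 .$$

If $X_1S_1\le0$, then $g$ is concave, so $f_i$ is convex in $r$.

Otherwise $X_1,S_1>0$ and $v_i>t$. Both $X$ and $S$ are at least $v_i-\kappa t$ at $\alpha=0$ and decrease at rate at most $2(v_i-t)$. For $\alpha\le\frac12$ this gives $X,S\ge\frac56t$ and $X+S\ge v_i+t$. Hence $XS\ge\frac56t(v_i+\frac t6)$.

Where $f_i>0$ we have $XS<\rho t^2$, which forces $\rho>\frac{35}{36}$ and $v_i-t<\frac t{30}$. There $\alpha<\frac1{36}$ and $k_1+k_2<\frac12$. Thus $4k_1k_2\le(1-k_1-k_2)^2$, and $\sqrt g$ is concave there. For these indices, replace $f_i$ by $0$ when $\alpha>\frac12$. The resulting function is continuous, nonnegative and convex where positive, so it is convex.

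The norm of the modified vector is therefore convex in $r$. It is at most $\|f\|$, with equality for $\alpha\le\frac12$. This proves the second assertion, whose strict inequality gives lower semicontinuity of the largest step. By (3), admissible steps in $[\underline\alpha,\frac12]$ keep all $x_i(\alpha)s_i(\alpha)/\mu$ bounded away from zero. Limits of such steps are thus admissible, which gives existence and upper semicontinuity. □

## 3. The problems and the starting points

For $q\in\mathbb R^3$ let $\bar q$ be its mean, and put

$$\sigma q=(q_3,q_2,q_1),\qquad \xi(q)=q_3-q_1,\qquad \psi(q)=2q_2-q_1-q_3 .$$

Let $\eta>0$, $\delta\in[\delta_0,\eta^2]$ and $\lambda\in[\frac1{10},\frac13]$. We first choose $\eta$ small in terms of $\tau,\beta$, then $\delta_0>0$ small in terms of $\eta$, and then $n$ large. The symbol $o(1)$ refers to $n\to\infty$ with $\eta,\delta_0$ fixed, uniformly in everything else.

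Define the linear forms

$$\Lambda=\psi+\lambda\xi,\qquad \ell_a(q)=(\eta+\delta a^2)\bar q-\Lambda(q)-2\delta a\,\xi(q)\quad(0\le a\le3).$$

On the plane $E=\{\bar q=1\}$ we have

$$\ell_a=F+\delta(\xi-a)^2,\qquad F=\eta-\Lambda-\delta\xi^2. \tag{6}$$

So the lines $\ell_a=0$ are tangent to the parabola $F=0$.

Write $n=3N+2(M+1)$ with integers $N,M$ and $\sqrt n\le M<\sqrt n+3$. Put $a_j=3j/M$ for $0\le j\le M$. For $q\in\mathbb R^3$, form the vector $x[q]\in\mathbb R^n$ from the following coordinates:

- the *bulk*, consisting of $N$ copies of each of $q_1,q_2,q_3$;
- the *front wall* $J_1$, consisting of the numbers $\ell_{a_j}(q)$;
- the *back wall* $J_2$, consisting of the numbers $\ell_{a_j}(\sigma q)$.

For $j\in J=J_1\cup J_2$, let $\ell_j$ denote the corresponding form. Let $A$ have null space $\{x[q]:q\in\mathbb R^3\}$, let $b=0$, and let $c$ be $1$ on the bulk and $0$ on $J$. Then $c^Tx[q]=3N\bar q$ and $x[e]>0$, and $x=0$ is the unique optimal solution of $(P)$. The problem has a symmetry, also denoted by $\sigma$, which exchanges the first and third bulk groups and the two walls.

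For $\mu>0$ and $w>0$ with $e^Tw=n$, exactly one strictly feasible point has $xs=\mu w$. It is obtained by minimizing $c^Tx-\mu\sum w_i\log x_i$ subject to $Ax=0$, and it depends continuously on $w$ and the data. Changing $\mu$ only scales $x$. In particular, the central path is a ray with constant $s$.

We only use points whose weights are constant on each bulk group. The algorithm preserves this property. Let $p,W,V,\hat V\in\mathbb R^3$ be the bulk values of $s,w,v,\hat v$. Put $u=q/\bar q\in E$ and $\gamma=n/(3N)=1+o(1)$. Dual feasibility means

$$Np^Tz+\sum_{j\in J}s_j\ell_j(z)=3N\bar z\qquad(z\in\mathbb R^3). \tag{7}$$

Hence $\bar q=\gamma\mu$, $W=\gamma up$ and $w_j=\gamma s_j\ell_j(u)$. Taking $z=e$ shows that, in $\mathcal W$,

$$u_i,\ p_i,\ V_i\asymp1,\qquad \sum_{j\in J}s_j\le3N/\eta,\qquad \ell_j(u)\gtrsim\eta/N. \tag{8}$$

If $\xi(u)\ge0$, then (6) at the node nearest to $\xi(u)$ gives $F(u)\ge-3\eta^2/N$. If $\xi(u)<0$, the same bound follows from $F(u)\ge F(\sigma u)$. So (6) and (8) give, for small $\eta$,

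$$\delta(\xi(u)-a_j)^2\le2\ell_j(u)\qquad(j\in J_1). \tag{9}$$

Put $\tau_N=\tau(1-\kappa/\sqrt N)^2$, the smallest bulk weight allowed in $\mathcal W$. Consider the box

$$\mathcal B=[\delta_0,\eta^2]\times[\tfrac1{10},\tfrac13]\times[\tau,\eta^{-2}]^J.$$

To $(\delta,\lambda,\omega)\in\mathcal B$ we associate the *initial point* with $\bar q=1$, wall weights $\omega$, and bulk weights determined by

$$W_1=\tau_N,\qquad \Lambda(W)=0,\qquad e^Tw=n. \tag{10}$$

Here $\xi(W)=6(1-\tau)/(3-\lambda)+o(1)>\frac32$ and $\tau<W_2<W_3$. Thus the initial point lies in $\mathcal W$.

The orbit we seek behaves as follows. The point $u$ reaches the front wall and moves along it toward $e$ in short steps. Near $e$, one long step takes it to the mirror image of the initial point.

## 4. Analysis of the algorithm

We describe the bulk by

$$\theta=\frac{\xi(\hat V)}{\hat V_1+\hat V_3},\qquad \zeta=\frac{\psi(\hat V)}{\xi(\hat V)},$$

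so that $\hat V$ is proportional to $(1-\theta,\,1+\zeta\theta,\,1+\theta)$. Let $U=U(\theta,\zeta)$ be the multiple of $\hat V^2$ lying in $E$, and put $G=F(U)$. Direct calculation gives, for $0\le\theta\le1$ and $|\zeta|\le1$,

$$\xi(U)=4\theta+O(\theta^2)\asymp\theta,\qquad \Lambda(U)=\xi(U)\left(\lambda+\zeta-\tfrac12\theta(1-\zeta^2)\right). \tag{11}$$

In $\mathcal W$ we have $\hat V=V+o(1)$. If the wall weights are bounded independently of $n$, then also $W=U+o(1)$.

The initial values satisfy $\frac35<\theta_0<1$ and $|\zeta_0|<1$. By (10) and (11),

$$\lambda+\zeta_0=\tfrac12\theta_0(1-\zeta_0^2)+o(1),\qquad |\zeta_0|\le\tfrac25+o(1),\qquad \tfrac14\le\lambda+\zeta_0\le\tfrac12+o(1). \tag{12}$$

Put $\theta^*=\eta/(6(\lambda+\zeta_0))$. Call a point of $\mathcal W$ *regular* if

$$\theta^*\le\theta\le\theta_0,\qquad |\zeta-\zeta_0|\le\sqrt\eta,\qquad v\le\eta^{-2}e.$$

At such a point, $\Lambda(U)=\xi(U)\big(\frac12(1-\zeta_0^2)(\theta_0-\theta)+O(\sqrt\eta)\big)$. Hence there is a constant $C_0\ge2$ such that every regular point with $G\ge-\eta$ is either

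$$\textit{early: }\ \theta\ge\theta_0-C_0\sqrt\eta,\qquad\text{or}\qquad\textit{late: }\ \theta\le C_0\eta .$$

### 4.1. Analysis of the steps along the wall

**Lemma 2.** The following hold uniformly over regular points, for large $n$.

1) $\xi(u)$ is bounded below by a positive number independent of $n$. Moreover,
$$\|u-U\|\lesssim|G^-|+o(1),\qquad |G^-|\lesssim N^{-1}\sum_{j\in J_1}s_j+o(1).$$

2) For each $\epsilon_1>0$ there is $\epsilon_2>0$, independent of $n$, such that $G\ge\epsilon_2$ whenever some $\alpha\ge\epsilon_1$ is admissible.

3) Fix $\epsilon_2>0$. If $G\ge\epsilon_2$, then all $\ell_j(u)\ge\epsilon_2/2$, $p=e+o(1)$, and for all $\alpha\in[\underline\alpha,1]$,
$$p(\alpha)=e+o(1),\qquad q(\alpha)/\bar q=(1-2\alpha)W+2\alpha tV+o(1). \tag{13}$$

**Proof.** Take any sequence of regular points with $n\to\infty$. For each wall, place the mass $s_j/N$ at the node $a_j$. By (8), we may pass to a subsequence along which $\delta,\lambda,u,p,U$ converge and these measures converge weakly to $\nu_1,\nu_2$. For 1) and 2), it suffices to examine such limits, which we denote by the same letters.

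We have $U=up$ and $U_1<U_2<U_3$. By (7),

$$(e-p)^Tz=\int\ell_a(z)\,d\nu_1(a)+\int\ell_a(\sigma z)\,d\nu_2(a).$$

The functions $\ell_a(u)$ and $\ell_a(\sigma u)$ are nonnegative on $[0,3]$. They vanish on the supports of $\nu_1$ and $\nu_2$, respectively, because $\sum_Jw_j=o(N)$. The coefficient vector of $\ell_a$ is

$$h_a=\tfrac13(\eta+\delta a^2)e+(1+k,\,-2,\,1-k),\qquad k=\lambda+2\delta a\in(0,\tfrac12).$$

Its signs are $(+,-,+)$, and $\ell_a(\sigma u)-\ell_a(u)=2k\xi(u)$.

If $\xi(u)<0$, then $\nu_1=0$, so $p_1\ge p_3$ and $U_1>U_3$. If $\xi(u)=0$, then $U\ne u$, so some $\ell_a(u)$ vanishes. This gives $\psi(u)>0$ and $u_2>u_3$. Since $p_2\ge1\ge p_3$, we get $U_2>U_3$. Both conclusions are false, so $\xi(u)>0$.

Consequently $\nu_2=0$. By (6), $\nu_1$ is a mass $\nu\ge0$ at $a=\xi(u)\in(0,3)$, and

$$F(u)\ge0,\qquad \nu F(u)=0,\qquad p=e-\nu h_a,\qquad U=u-\nu uh_a .$$

If $\nu=0$, then $U=u$ and $G=F(u)\ge0$. If $\nu>0$, then $F(u)=0$, so $|G|\lesssim\nu$, while $G\le\ell_a(U)=-\nu\sum_iu_ih_{a,i}^2$. Thus $\nu\asymp|G^-|$, which proves 1).

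For 2), suppose that admissible steps converge to $\alpha>0$ and that the limit has $G\le0$. Then $F(u)=0$. Let $q',p'$ be subsequential limits of $q(\alpha)/\bar q$ and $p(\alpha)$. By (4) and (6),

$$0\le\ell_{a'}(q')\le3\delta(a'-a)^2\qquad(0\le a'\le3).$$

So the polynomial $a'\mapsto\ell_{a'}(q')$ is a multiple of $(a'-a)^2$. Comparing coefficients shows that $q'$ is a multiple of $u$. Also $s(\alpha)\le3s$ shows that $p'-p$ is a multiple of $h_a$. The limit of (4) is

$$q'/u+p'/p=2(1-\alpha)e+2\alpha te/V .$$

Hence a multiple of $h_a/p$ has strictly decreasing entries. The signs of $h_a$ make this impossible.

For 3), part 1) gives $u=U+o(1)$, so $\ell_j(u)\ge F(u)\ge\epsilon_2/2$. The $s_j$, $j\in J$, are therefore bounded. By (1), $|s_j(\alpha)|\lesssim s_j(1+|Q_j|)$, and $\sum_J(1+|Q_j|)=O(M+\sqrt{Mn})=o(N)$. Now (7) gives $p,p(\alpha)=e+o(1)$, and (4) gives (13). □

Starting from the initial point, define an *auxiliary sequence* of corrector steps. At iterate $k$ it takes the largest admissible step $\alpha_k$ in $[\underline\alpha,\frac12]$. By Lemma 1, each iterate depends continuously on $(\delta,\lambda,\omega)$, and $\alpha_k$ is the step of the algorithm whenever $\alpha_k<\frac12$. Let $K$ be the first index with $\theta_K<\theta^*$.

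**Lemma 3.** The index $K$ is finite. For $k<K$, iterate $k$ is regular and

$$\theta_k-\theta_{k+1}\asymp\alpha_k\theta_k,\qquad \zeta_k=\zeta_0+O(\eta),\qquad \max_iv_i^k\lesssim1+\theta_k/\eta .$$

Moreover, $\alpha_k=O(\sqrt\eta)$ unless iterate $k$ is late, iterate $K-1$ is late, and $\alpha_k<\frac12$ for $k<K-1$. Finally, $\sum_{k<K}\alpha_k=O(\log(1/\eta))$.

**Proof.** Consider a step from a regular point, and mark new values by primes. Each bulk entry of $Q$ occurs $N$ times, so it is $O(\alpha)$ by (2). Thus (1)–(3) give

$$\hat V'=\rho^{-1/2}\big((1-\alpha)\hat V+\alpha te\big)+O(\alpha^2). \tag{14}$$

Call the step *small* if $\alpha\le\eta^2$. Since $\theta\gtrsim\eta$, a small step satisfies

$$\theta-\theta'\asymp\alpha\theta,\qquad \zeta'-\zeta=O(\alpha^2/\theta). \tag{15}$$

For any other step, Lemma 2 gives $G>0$ and (13). Hence $\sqrt\rho\,\hat V'=\phi(\hat V)+o(1)$, where $\phi(z)=((1-2\alpha)z^2+2\alpha tz)^{1/2}$. For $z\asymp1$ and $\alpha\le\frac12$,

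$$\phi\asymp1,\qquad \phi_z\asymp1,\qquad \phi_z=1+O(\alpha),\qquad \phi_{zz}=-\frac{\alpha^2t^2}{\phi^3},\qquad 1-\frac{z\phi_z}\phi=\frac{\alpha tz}{\phi^2}.$$

The last quantity is $\asymp\alpha$ and at most $\frac12$, with equality for $\alpha=\frac12$. Integrating it with respect to $\log z$ gives the decrease of $\log(\hat V_3/\hat V_1)=2\operatorname{artanh}\theta$, up to $o(1)$. Together with Taylor's formula, this yields

$$\theta-\theta'\asymp\alpha\theta,\qquad \zeta'-\zeta=O(\alpha^2\theta). \tag{16}$$

In both cases $\theta'\ge\theta/3$.

A step that is not small starts at an early or a late point. At an early point, $\Lambda(W)=O(\sqrt\eta)$ and $\Lambda(V)=\xi(V)(\lambda+\zeta)+o(1)\gtrsim1$. Feasibility at the node $a_0=0$ gives $\Lambda(u')<\eta$. Applying $\Lambda$ to (13) therefore shows that $\alpha=O(\sqrt\eta)$.

Suppose that iterates $0,\dots,k$ are regular. Their small steps satisfy

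$$\sum\alpha^2/\theta\lesssim\eta^2\sum(1/\theta'-1/\theta)=O(\eta).$$

By (16), the other early steps have $\sum\alpha=O(\sqrt\eta)$, and the other late steps have $\sum\alpha=O(1)$. Both groups have $\sum\alpha^2\theta=O(\eta)$. Therefore $\zeta_{k+1}=\zeta_0+O(\eta)$.

Next put $Z=(\max_iv_i-\hat V_1)/\xi(\hat V)\ge1$. By (1) and (2), $\sqrt\rho\max_iv_i'\le(1-\alpha)\max_iv_i+\alpha t$. With (14) and the estimates for $\phi$, this gives

$$Z'\le\big(1+O(\alpha^2/\theta)\big)Z\ \text{ for small steps},\qquad Z'\le(1+O(\alpha))Z+O(\alpha/\eta)\ \text{ otherwise}.$$

Since $Z_0=O(1/\eta)$, the same sums give $Z_{k+1}=O(1/\eta)$. This is the asserted bound on $v^{k+1}$. Hence iterate $k+1$ is regular if $\theta_{k+1}\ge\theta^*$, and the induction is complete.

The decrease of $\theta$ and $\alpha_k\ge\underline\alpha$ show that $K$ is finite and bound $\sum\alpha_k$. Iterate $K-1$ is late because $\theta_{K-1}<3\theta^*\le2\eta$. At late iterates, (11) gives

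$$\Lambda(U)=\tfrac23\eta\,\theta/\theta^*+O(\eta^2). \tag{17}$$

If $\alpha_k=\frac12$, then iterate $k$ is late and $G>0$. So $\theta_k<1.6\,\theta^*$ and $\theta_{k+1}=\theta_k/2+O(\eta^2)<\theta^*$. Thus $k=K-1$. □

### 4.2. The number of steps along the wall

**Lemma 4.** If $\delta=\eta^2$, then $K\gtrsim_\eta\sqrt N$.

**Proof.** At early and late points $G=O(\sqrt\eta)$. By Lemma 2, $\xi(u)>1$ at early points and $\xi(u)<\frac12$ at late points. A step from a point that is not late moves $u$ by $O(\alpha)=O(\sqrt\eta)$. Hence the steps that start with $\xi(u)\in[\frac12,1]$ move $\xi(u)$ by at least $\frac14$ in total.

At the start of such a step $G<-\eta$, so $\sum_{J_1}s_j\gtrsim\eta N$. Regularity and (9) give

$$s_j\le\eta^{-4}/\ell_j(u)\le2\eta^{-6}(\xi(u)-a_j)^{-2}.$$

For $L\ge1$, the nodes farther than $L/M$ from $\xi(u)$ therefore contribute $O(\eta^{-6}N/L)$ to the sum. Take $L$ large in terms of $\eta$. Then one of the $O(L)$ remaining nodes has $s_j\gtrsim_\eta N$, and so $\ell_j(u)=O_\eta(1/N)$.

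By (3) and (4), the next point also has $\ell_j(u')=O_\eta(1/N)$. Applying (9) to both points gives $|\xi(u')-\xi(u)|=O_\eta(N^{-1/2})$. □

**Lemma 5.** For large $n$, $K=O_\eta(\sqrt{\delta N})$, with a constant independent of $\delta$ and $\delta_0$.

**Proof.** First consider iterates $k<K$ with $|G|<\sqrt\delta$. They are early or late, since $\sqrt\delta\le\eta$. From (11), (15) and (16):

- in the early region, $\partial_\theta G\gtrsim1$, $\partial_\zeta G=O(1)$ and $|\zeta'-\zeta|\lesssim\sqrt\eta\,(\theta-\theta')$;
- in the late region, $-\partial_\theta G\gtrsim1$, $\partial_\zeta G=O(\eta)$ and $|\zeta'-\zeta|\lesssim\theta-\theta'$.

So two iterates $k,l$ in the same region satisfy $|G_k-G_l|\gtrsim|\theta_k-\theta_l|\gtrsim\eta\underline\alpha|k-l|$. There are thus $O_\eta(\sqrt{\delta N})$ iterates with $|G|<\sqrt\delta$.

Now let $|G|\ge\sqrt\delta$. Write the $q$-component of the first corrector direction as $\bar q(\dot\rho u+d)$, where $\bar d=0$. The bulk entries of $Q_-$ are $O(1)$, so $d=O(1)$ and the $p$-component is $O(1)$. Put $g_j=\ell_j(d)/\ell_j(u)$. By (1), this direction satisfies

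$$Q_{-,j}=v_j(g_j+O(1)),\qquad \Delta s_j=s_j(-g_j+O(1))\qquad(j\in J).$$

We claim that

$$\sum_{j\in J}w_jg_j^2=O_\eta(\delta N). \tag{18}$$

By Lemma 2, the $g_j$ are bounded independently of $n$ on $J_2$, and on all of $J$ if $G\ge\sqrt\delta$. These terms contribute $o(N)$.

It remains to treat $J_1$ when $G\le-\sqrt\delta$. For a number $H$ independent of $j$,

$$g_j=\frac H{\ell_j(u)}+\tilde g_j,\qquad \tilde g_j=\frac{2\delta(\xi(u)-a_j)\xi(d)}{\ell_j(u)}.$$

By (8) and (9), $\sum_{J_1}w_j\tilde g_j^2\lesssim\delta\sum_{J_1}s_j=O_\eta(\delta N)$. Put $S=\sum_{J_1}w_j/\ell_j(u)^2$. Cauchy–Schwarz gives $S\ge(\sum_{J_1}s_j)^2/\sum_{J_1}w_j$, so Lemma 2 implies $S/N\to\infty$.

Every $\ell_j$ equals $1$ at $z=(1,-2,1)/6$. Hence (7) gives $\sum_J\Delta s_j=O(N)$, and therefore $\sum_{J_1}w_jg_j/\ell_j(u)=O_\eta(N)$. Another use of Cauchy–Schwarz gives $|H|S=O_\eta(N+\sqrt{S\delta N})$. Thus $H^2S=O_\eta(N^2/S+\delta N)$, which proves (18).

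By (18), the wall part of $Q_-$ has norm $O_\eta(\sqrt{\delta N})$. We can therefore choose $\alpha\asymp_\eta(\delta N)^{-1/2}$ so that the wall part of $Q$ has norm at most $2\kappa t$. If $\alpha\ge\underline\alpha$, then (5) bounds the norm of the wall part of $f(\alpha)$ by $4\kappa^2t\le\frac23\kappa t$. The bulk part has norm $O(\sqrt N\alpha^2)=o(1)$, so $\alpha$ is admissible.

Whether or not $\alpha\ge\underline\alpha$, we get $\alpha_k\ge\alpha$. Since $\sum\alpha_k=O_\eta(1)$, there are $O_\eta(\sqrt{\delta N})$ such iterates. □

### 4.3. Analysis of the long step

**Lemma 6.** Suppose that an iterate $k<K$ has $\theta_k=\theta^*$. Then the polynomial $\chi(\alpha)=q_3(\alpha)p_3(\alpha)/\mu-\tau_N\rho(\alpha)$ has a unique root $\alpha^*$ in $[\underline\alpha,1]$. The root is simple, and no larger step is admissible. With $W^*=W(\alpha^*)$,

$$\rho(\alpha^*)\asymp\eta,\qquad \lambda^*:=\psi(W^*)/\xi(W^*)=\zeta_0+O(\eta).$$

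If $\lambda^*=\lambda$, then $\alpha^*$ is admissible and all new wall weights lie in $[\frac98\tau,\eta^{-2}]$.

**Proof.** By (17), $G=\eta/3+O(\eta^2)$, so (13) holds. Put $z=V-\bar Ve$. Then $V=e+z+O(\eta^2)$, and both $W$ and $u$ equal $e+2z+O(\eta^2)$. Lemma 3 and (17) give

$$\xi(z)\asymp z_3\asymp\eta,\qquad \psi(z)/\xi(z)=\zeta_0+O(\eta),\qquad \Lambda(z)=\eta/3+O(\eta^2).$$

Since $q(\alpha)/\bar q$ has mean $\rho$, (13) becomes

$$\rho=1-2(1-t)\alpha+O(\eta^2),\qquad q(\alpha)/\bar q=\rho e+2(1-2\alpha+\alpha t)z+O(\eta^2).$$

Thus $\chi(\alpha)=(1-\tau)(1-2(1-t)\alpha)+O(\eta)$ on $[\underline\alpha,1]$. As $\chi$ has degree at most two, this also holds coefficientwise. So $\chi$ has negative derivative and one root, $\alpha^*=\frac1{2(1-t)}+O(\eta)\le\frac34$. Admissibility requires $\chi\ge0$, which excludes larger steps.

At $\alpha^*$, writing $u^*=u(\alpha^*)$, we have

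$$\rho u^*=\rho e-\frac t{1-t}z+O(\eta^2). \tag{19}$$

The third entry of the left side is $\rho\tau+o(1)$, so $\rho\asymp\eta$. Since $W^*=u^*+o(1)$, we obtain $-\xi(W^*)\asymp1$ and $\lambda^*=\zeta_0+O(\eta)$. In particular, $W_1^*>W_2^*>\tau$, and all new bulk variables are positive.

Assume now that $\lambda^*=\lambda$. Put $X_j=x_j(\alpha^*)/x_j=\rho\ell_j(u^*)/\ell_j(u)$. On bounded subsets of $E$ we have $\ell_a=\eta-\Lambda+O(\eta^2)$. For $j\in J_1$, (19) therefore gives $X_j=\frac t{1-t}+O(\eta)$.

For $j\in J_2$ we use $\Lambda(\sigma u^*)=o(1)$ and $\Lambda(\sigma u)=2\xi(z)(\zeta_0-\lambda)+O(\eta^2)=O(\eta^2)$. They give $X_j=\rho(1+O(\eta))$. On both walls, then, $\frac9{10}\rho\le X_j\le\frac12$. By (2), (4) and $\alpha^*\le\frac34$,

$$w_j\frac{s_j(\alpha^*)}{s_j}\ge v_j\Big(\big(2(1-\alpha^*)-\tfrac12\big)\hat v_j+2\alpha^*t\Big)\ge\tfrac56t\cdot\tfrac32t .$$

So $s_j(\alpha^*)>0$, and multiplying by $X_j/\rho$ gives $w_j(\alpha^*)\ge\frac98\tau$. Also $w_j(\alpha^*)\le\hat v_j^2/\rho=O(1/\eta)$ by Lemma 3.

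The only new weights below $\tau$ are the $N$ copies of $\tau_N$. Hence the new point lies in $\mathcal W$. □

### 4.4. The periodic orbit

By Lemmas 4 and 5, we can fix $\delta_0$ so that, for all large $n$, some integer $T\asymp_\eta\sqrt n$ has the following property: $K\le T$ on the face $\delta=\delta_0$ of $\mathcal B$, and $K\ge T+2$ on the face $\delta=\eta^2$.

**Lemma 7.** There is $(\delta,\lambda,\omega)\in\mathcal B$, with $\omega\ge\frac98\tau e$, such that $T+1$ corrector steps of the algorithm take the initial point to its mirror image under $\sigma$, up to a scaling of $x$. The steps are $\alpha_0,\dots,\alpha_{T-1},\alpha^*$, and $K=T+1$.

**Proof.** The function $\Phi=\min_{k\le T}\theta_k-\theta^*$ is continuous on $\mathcal B$. It is negative for $\delta=\delta_0$ and positive for $\delta=\eta^2$. Where $\Phi=0$, Lemma 3 shows that $\theta_T=\theta^*$, that $K=T+1$, and that the first $T$ steps are those of the algorithm.

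On the closed set $\{\Phi=0\}$, apply Lemma 6 to iterate $T$. It defines $\lambda^*$ and the wall values of $w(\alpha^*)$. Let $\omega^*$ list these values with the two walls exchanged. Both $\lambda^*$ and $\omega^*$ are continuous, because the root is simple and $\rho(\alpha^*)>0$. Extend them continuously to $\mathcal B$ by Tietze's theorem.

Compose $(\delta,\lambda,\omega)\mapsto(\delta-\Phi,\lambda^*,\omega^*)$ with the coordinatewise projection onto $\mathcal B$. By Brouwer's theorem, the composition has a fixed point. The signs of $\Phi$ on the two faces force $\Phi=0$ there.

By (12) and Lemma 6, $\lambda^*>\lambda$ if $\lambda=\frac1{10}$, and $\lambda^*<\lambda$ if $\lambda=\frac13$. Hence $\lambda^*=\lambda$ at the fixed point. Lemma 6 now shows that the algorithm takes the step $\alpha^*$ and that the projection does not change $\omega^*$. Thus $\omega^*=\omega\ge\frac98\tau e$.

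The mirror image of the new point has wall weights $\omega$ and satisfies (10). It therefore has the same weights as the initial point. □

The initial point lies in $\mathcal W$, but the algorithm asks for a start in $\mathcal N(\tau,\frac\beta2)$. The next lemma supplies one.

**Lemma 8.** For the parameters of Lemma 7, there is a strictly feasible point with $w\ge\tau e$ whose corrector step leads to iterate $1$ of the auxiliary sequence.

**Proof.** Superscripts $0$ and $1$ refer to that sequence. At the initial point $G=\eta+O(\eta^2)$, so (13) holds and $\ell_j(q^0)\ge\eta/2$.

If $\alpha$ is a sufficiently small constant multiple of $\eta$, then (13) and (4) show that the wall weights, initially at least $\frac98\tau$, stay above $\tau$. So do the bulk weights, since $\rho W_1(\alpha)=\tau+o(1)$ and $\rho\le1-\alpha$. Thus $\eta\lesssim\alpha_0\lesssim\sqrt\eta$. Moreover, $x_j^1/x_j^0\le\frac32$ for $j\in J$. On $J_1$ this follows from $\Lambda(u^1)>0$, which (13) gives. On $J_2$ it follows from $\ell_j(q^0)\asymp1$.

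Put $\alpha=\alpha_0-\eta^2$ and $\Psi(q)=t\sqrt{\bar q\,q}-q$. Let $q$ range over the closed ball of radius $\eta^{9/4}$ about $q^0+2\eta^2\Psi(q^0)$. Set $x=x[q]$ and $\mu=\bar q/\gamma$. For $j\in J$, let $v_j$ be the positive root of

$$(2-2\alpha-x_j^1/x_j)v_j^2+2\alpha tv_j=x_js_j^1/\mu. \tag{20}$$

When $v_j\ge t$, this is the Newton equation (4) for a step to iterate $1$. The three coefficients are positive and within factors $1+O(\eta)$ of their values at $(q^0,\alpha_0)$. Hence $v_j=v_j^0(1+O(\eta))>t$.

Set $s_j=\mu v_j^2/x_j$, and define $p$ by (7). Then $p=e+o(1)$. Equation (20) for the three bulk groups takes the form $q^1=q+2\alpha\Psi(q)+o(1)$, with a remainder continuous in $q$. By (13), this reads

$$q=q^0+2\eta^2\Psi(q^0)+2\alpha\big(\Psi(q^0)-\Psi(q)\big)+o(1).$$

The third term is $O(\eta^{5/2})$, so Brouwer's theorem gives a solution in the ball.

The first entry of $\Psi(q^0)$ is $o(1)$, and its mean is at most $-\frac34$. Therefore $q_1=\tau+O(\eta^{9/4})$ and $\bar q\le1-\eta^2$. This gives $W_1>\tau$, and clearly $W_2,W_3>\tau$.

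So $w\ge\tau e$, and the step $\alpha$ leads to iterate $1$. That iterate has $\|(te-v^1)^+\|=\kappa t$, since $\alpha_0<\frac12$ was maximal. By Lemma 1, no step larger than $\alpha$ is admissible. □

**Theorem 1.** Fix $0<\tau\le\frac1{16}$ and $0<\beta\le\frac1{18}$. There are constants $C$ and $n_0$ with the following property. For every $n\ge n_0$ there is an LO problem with $n$ variables, real data and $b=0$, whose central path is a ray, and a starting point in $\mathcal N(\tau,\frac\beta2)$, for which the algorithm of Sect. 2 behaves as follows.

1) Without the stopping test, there are an integer $\Pi=\Theta(\sqrt n)$ and a number $r\in[1/C,\frac12]$ such that $x^{k+\Pi}=rx^k$ and $s^{k+\Pi}=s^k$ for all $k\ge1$.

2) For every $0<\epsilon\le(x^0)^Ts^0/C$, the number of iterations is
$$\Theta\left(\sqrt n\,\log\frac{(x^0)^Ts^0}{\epsilon}\right).$$

**Proof.** Fix $\eta$ and $\delta_0$ as above. They depend only on $\tau,\beta$. Take the problem of Lemma 7 and the start of Lemma 8, which lies in $\mathcal N(\tau,\frac\beta2)$ because $w\ge\tau e$. The algorithm commutes with $\sigma$ and with scaling $x$. Hence the relations in 1) hold with $\Pi=2(T+1)$ and

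$$r=(1-\underline\alpha/2)^{\Pi}\Big(\rho(\alpha^*)\prod_{k<T}\rho_k\Big)^2.$$

By (3), $\rho_k\ge\exp(-O(\alpha_k))$. Lemmas 3 and 6, with $\Pi\underline\alpha=O(1)$, show that $r$ is bounded below by a positive constant. Also $r\le\rho(\alpha^*)^2\le\frac12$.

The gap decreases at every step, and $\mu_1\gtrsim\mu_0$ by (3). Consequently

$$\mu_0\,r^{1+k/\Pi}\lesssim\mu_k\le\mu_0(1-\underline\alpha)^k\qquad(k\ge0).$$

This proves 2) for $C$ sufficiently large. □

## 5. Capped corrector steps

The next result shows that the largest-step rule is responsible for Theorem 1.

**Theorem 2.** Fix $\tau,\beta$ as above. There is a constant $\bar\alpha\in(0,\frac12]$ with the following property. Suppose that $\underline\alpha\le\bar\alpha$ and that the corrector takes the largest admissible step in $[\underline\alpha,\bar\alpha]$. Then, on every problem with $b=0$, from every start in $\mathcal W$, and for $0<\epsilon\le(x^0)^Ts^0$, the algorithm stops within

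$$O\left(\sqrt n+\log\frac{(x^0)^Ts^0}{\epsilon}\right)$$

iterations.

**Proof.** Let $\perp$ denote the component orthogonal to $v$. Put $R=\|e^\perp\|$ and $D=n-e^Tv$. Then $D\le R^2\le2D$.

Since $b=0$, we have $x^T\Delta s=0$. So $P$ and $Q$ have the same component $\frac12(\rho-1)v$ along $v$. Using $P=\alpha(te-v)+(1-\alpha)(te-v)^+$, we get

$$\|Q^\perp\|=\|P^\perp\|\le\alpha tR+\kappa t,\qquad v+P^\perp\ge te .$$

By (1), $w(\alpha)=XS$, where

$$X=\frac{v+P+Q}\rho=v+P^\perp+Q^\perp+g,\qquad S=v+P^\perp-Q^\perp .$$

Here $g=(1/\rho-1)(P^\perp+Q^\perp)$ is orthogonal to $v$ and has norm $O(\alpha\|P^\perp\|)$.

Suppose that $\alpha R\le\kappa$ and $\alpha\le\bar\alpha$. Then $\|Q^\perp\|\le2\kappa t\le t/3$. For small $\bar\alpha$, both factors are positive and $f_i(\alpha)\le(Q_i^\perp)^2/t+O(|g_i|)$. Thus $\|f(\alpha)\|\le4\kappa^2t+O(\bar\alpha)\le\kappa t$. The step taken is therefore at least $\min\{\bar\alpha,\kappa/R\}$.

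For that step, $X+S\ge2te$, so $\sqrt{XS}\ge\frac12(X+S)-(X-S)^2/(4t)$. The vector $e^\perp$ is positive wherever $v_i<t$, so $e^TP^\perp=(e^\perp)^TP\ge\alpha tR^2$. Summing over the coordinates gives

$$D(\alpha)\le D-\alpha tR^2+O(\alpha^2R^2+1)\le D-\tfrac12\alpha tR^2+O(1),$$

provided $\bar\alpha$ is small enough.

Hence $D$ never increases by more than $O(1)$ in one step. While $D$ exceeds a suitable constant, $\sqrt D$ decreases by at least a positive constant in each step. Initially $D\le n$, so $D=O(1)$ at all iterations after the first $O(\sqrt n)$. From then on $\alpha\gtrsim1$, and (3) completes the proof. □

## 6. Conclusions

For the algorithm analyzed in [1], the product $\sqrt n\log(1/\epsilon)$ cannot be improved, even asymptotically on a fixed problem with a straight central path. On problems with zero right-hand side, a constant cap on the corrector step turns this product into a sum. On our examples, shorter steps are therefore faster by a factor $\Omega(\sqrt n)$ as $\epsilon\to0$.

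The slow orbit was obtained by tuning real parameters. It remains open whether the same rate occurs for rational data or from an open set of starting points.

## References

[1] Abedi, H. and Kheirfam, B. (2021), A wide neighborhood primal-dual predictor-corrector interior-point algorithm with new corrector directions for linear optimization, *Iranian J. Oper. Res.*, 12(2), 130–145.

[2] Ai, W. and Zhang, S. (2005), An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.*, 16, 400–417.

[3] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018), Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2, 140–178.

[4] Bruin, H., Fokkink, R., Gu, G. and Roos, C. (2014), On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization, *Chaos*, 24; arXiv:1409.6108.

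[5] Castillo, I. and Barnes, E.R. (2000), Chaotic behavior of the affine scaling algorithm for linear programming, *SIAM J. Optim.*, 11, 781–795.

[6] Darvay, Zs. (2003), New interior point algorithms in linear programming, *Adv. Model. Optim.*, 5(1), 51–92.

[7] Darvay, Zs. and Takács, P.R. (2018), Large-step interior-point algorithm for linear optimization based on a new wide neighbourhood, *Cent. Eur. J. Oper. Res.*, 26(3), 551–563.

[8] Deza, A., Terlaky, T. and Zinchenko, Y. (2009), Central path curvature and iteration-complexity for redundant Klee–Minty cubes, *Adv. Mech. Math.*, 17, 223–256.

[9] Hall, L.A. and Vanderbei, R.J. (1993), Two-thirds is sharp for affine scaling, *Oper. Res. Lett.*, 13, 197–201.

[10] Mizuno, S., Todd, M.J. and Ye, Y. (1993), On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.*, 18, 964–981.

[11] Mut, M. and Terlaky, T. (2014), A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, preprint, Optimization Online.

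[12] Todd, M.J. and Ye, Y. (1996), A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62, 233–252.

[13] Ye, Y., Güler, O., Tapia, R.A. and Zhang, Y. (1993), A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming, *Math. Program.*, 59, 151–162.
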